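# Actions as Memory: Quickest Change Detection with Controlled Sensing from a Finite Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quickest change detection with controlled sensing, an observer chooses actions that affect the distribution of the data, and must detect a change with an unknown parameter while keeping the mean time to false alarm above $\gamma$. The Windowed Chernoff-CuSum procedure of Veeravalli, Fellouris and Moustakides selects its actions from a short window of recent data, but its alarm relies on a statistic accumulated over the whole past. We ask how long the window must be when the last $w$ actions and observations are all that a procedure retains. Without control, logarithmic delay requires a window of nearly the order of $\log\gamma$. We show that with $K\ge2$ actions the critical length is $(\log\log\gamma)/\log K$, because evidence can be stored in the pattern of actions. If $(\log\log\gamma)/w\to\eta<\log K$, the optimal Lorden delay is asymptotic to $(\log\gamma)/I^\theta(\eta)$, where $I^\theta(\eta)$ is the largest Kullback-Leibler rate of an action distribution with entropy at least $\eta$. One procedure attains this for every post-change parameter $\theta$. If the procedure may also consult a clock, the same formula holds with $\eta=\lim(\log\log\log\gamma)/w$. Without a clock and below the critical length, the optimal delay is $\exp\{(\log\gamma)^{1-(\log K)/\eta+o(1)}\}$, under conditions that hold in Gaussian models.

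## I. Introduction

A system that monitors a data stream for a change can often decide what to measure next. Its sensing policy and its alarm must then be designed together. This is the problem of quickest change detection with controlled sensing, which descends from Chernoff's sequential design of experiments [2].

A general version, with finitely many actions and post-change parameters, was considered in [3]. Veeravalli, Fellouris and Moustakides [1] solved it to first order under Lorden's criterion [4]. The optimal delay is asymptotic to $(\log\gamma)/I^\theta$, where $I^\theta$ is the Kullback-Leibler (KL) number of the best action under the true parameter $\theta$. Their Windowed Chernoff-CuSum (WCC) procedure attains this while estimating $\theta$, and choosing actions, from a window whose length may diverge arbitrarily slowly. For multichannel models, optimality results are also known for round-robin rules [5], [6] and for restarted upper-confidence-bound rules [7].

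Each of these procedures carries a cumulative sum forward in time, as does the window-limited CuSum of [8] on which the WCC procedure is built. Rules whose alarm depends only on a window, such as those of Lai [9], use a window of order $\log\gamma$. This leads to our question. *What delay is possible if the window of the WCC procedure is kept and its CuSum statistic is taken away?*

Control changes the answer, because the window contains the observer's own actions. A count of the evidence can be written into them and copied forward before it expires. This has a statistical cost, since a policy that always uses the best action stores nothing. We show that the trade-off is given exactly by

$$
I^\theta(\eta):=\max\Big\{\sum_a p_aI_a^\theta:\ H(p)\ge\eta\Big\}.\tag{1}
$$

Here $I_a^\theta$ is the KL number of action $a$, and $H(p)$ is the entropy of a distribution $p$ on the actions. The required entropy $\eta$ is the limit of $(\log\log\gamma)/w$ for time-invariant procedures, and of $(\log\log\log\gamma)/w$ for procedures with a clock. In particular, when the best action is unique, a time-invariant procedure can match the WCC procedure to first order if and only if $w/\log\log\gamma\to\infty$.

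Using actions as memory is an old idea. Rules based on the last few actions and outcomes were introduced for the two-armed bandit by Robbins [10] and developed by Smith and Pyke [11]. Cover [12] showed that a clock strengthens such rules, and [13] surveys the related theory of finite-state inference. In repeated games with bounded recall, Lehrer [14] and Peretz [15] encode information in a player's own moves, and entropy enters the asymptotic value found in [15]. That is the closest analogue of (1) known to us. These works do not treat detection delay, and we know of no earlier version of the delay formulas above.

The lower bounds are the main difficulty. A window of real-valued observations has infinitely many states, so counting states is not enough. A procedure could also reserve its high-entropy action patterns for rare occasions, and we must show that this does not help.

In Section II we formulate the problem. In Section III we prove the lower bounds, with and without a clock. In Section IV we construct procedures that attain them. Section V treats windows below the critical length, and Section VI gives two examples. An auxiliary proposition is proved in the Appendix.

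## II. Problem formulation

We use the model of [1]. The action set is $\mathbb A=\{1,\dots,K\}$ with $K\ge2$, and $\Theta$ is a finite set of post-change parameters. Given the past and the action $A_n=a$, the random vector $X_n$ has density $f_a^{\theta_0}$ if $n<\nu$ and density $f_a^\theta$ if $n\ge\nu$, with respect to a measure $\lambda$. The change-point $\nu$ and the parameter $\theta\in\Theta$ are unknown.

Independent uniform variables $U_0,U_1,\dots$ are available for randomization, and $\mathcal F_n:=\sigma(X_1,\dots,X_n,U_0,\dots,U_n)$. A procedure $(A,T)$ consists of $\mathcal F_{n-1}$-measurable actions $A_n$ and a stopping time $T$. We write $\mathsf P_\nu^\theta$ for the resulting law, and $\mathsf P_\infty$ when there is no change.

**False Alarm and Delay Measures.** Let $\mathcal C_\gamma$ be the class of procedures with $\mathsf E_\infty[T]\ge\gamma$. Delay is measured by

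$$
\mathcal J_\theta(A,T):=\sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathsf E_\nu^\theta\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big].
$$

**Window-Limited Procedures.** The window at time $n$ is

$$
Z_n:=\big((A_i,X_i):\ n-w<i\le n\big),
$$

with blank entries for $i\le0$. At time $n$, a window-limited procedure either stops or selects $A_{n+1}$, as a measurable function of $(n,Z_n,U_n)$. We call it *stationary* if this function does not depend on $n$, and *clocked* in general. The corresponding subclasses of $\mathcal C_\gamma$ are $\mathcal C^{\rm st}_{\gamma,w}\subseteq\mathcal C^{\rm cl}_{\gamma,w}$, and both increase with $w$. The control policy of the WCC procedure has the clocked form, but its stopping rule does not.

**Optimization Problem.** Given $w=w(\gamma)$, we seek procedures that minimize $\mathcal J_\theta$ in each class to first order as $\gamma\to\infty$, for all $\theta\in\Theta$ at once.

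The following conditions, taken from [1], hold throughout.

**Assumption 1.** There is a finite $V$ such that $\int\big(\log(f_a^\theta/f_a^{\theta_0})\big)^2f_a^\theta\,d\lambda\le V$ for all $a,\theta$. With $I_a^\theta:=D(f_a^\theta\|f_a^{\theta_0})$, we have $I^\theta:=\max_aI_a^\theta>0$ for all $\theta$. Any two parameters in $\Theta$ give different distributions under some action.

The next condition is used only in the lower bound for clocked procedures.

**Assumption 2.** For all $a,\theta$, the distributions $f_a^\theta$ and $f_a^{\theta_0}$ are mutually absolutely continuous.

Under Assumption 1, [1, Theorem 1] states that

$$
\inf_{\mathcal C_\gamma}\mathcal J_\theta\ge\frac{\log\gamma}{I^\theta}(1+o(1)).\tag{2}
$$

The convention in [1] that $A_1$ is uniform plays no role in that proof.

We define $I^\theta(\eta)$ by (1) for $0\le\eta\le\log K$, and set $I^\theta(\eta):=0$ for $\eta>\log K$. On $[0,\log K]$ this function is continuous, nonincreasing and positive, with $I^\theta(0)=I^\theta$. If the best action is unique and $0<\eta<\log K$, then $I^\theta(\eta)<I^\theta$ and the maximizer is $p_a\propto\exp(\beta I_a^\theta)$ for some $\beta>0$. It is thus a softened form of Chernoff's rule.

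**Notation.** Logarithms are natural, $b:=\log\gamma$, and $\mathbb I$ denotes an indicator. A *word* is a finite sequence of actions.

## III. Universal lower bounds

Fix $\theta$ and a window-limited procedure in $\mathcal C_\gamma$ with $\mathcal J:=\mathcal J_\theta(A,T)<\infty$. We observe it in blocks of $w$ steps. Set $Y_j:=Z_{jw}$ if $T\ge jw$, and $Y_j:=\dagger$ otherwise. Let $\tau:=\inf\{j:Y_j=\dagger\}$, so that $T<w\tau\le T+w$ when $T$ is finite.

In each regime $(Y_j)$ is a Markov chain, which is homogeneous if the procedure is stationary. Let $\mathsf P_z^0$ and $\mathsf P_z^\theta$ be the pre- and post-change laws of the continuation from window $z$ at a block boundary. Under these laws we renumber the blocks from zero. In the clocked case the starting time is left implicit. Taking $\nu=iw+1$ in the definition of $\mathcal J$ shows that, for every $i\ge0$ and $\mathsf P_\infty$-almost every value $z\ne\dagger$ of $Y_i$,

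$$
\mathsf E_z^\theta[\tau]\le1+\mathcal J/w.\tag{3}
$$

Let $\Lambda$ be the log-likelihood ratio of the observations actually taken in the first block, and let $\Sigma$ be the sum of $I_{A_n}^\theta$ over those observations. On this block $d\mathsf P_z^\theta/d\mathsf P_z^0=e^\Lambda$, and

$$
0\le\Sigma\le wI^\theta,\qquad\mathsf E_z^\theta[(\Lambda-\Sigma)^2]\le Vw.\tag{4}
$$

Let $m$ be the measure on windows that gives mass one to each word $(a_1,\dots,a_w)$ and, given the word, distributes the observations according to $\prod_if_{a_i}^\theta$. Its total mass is $K^w$. Off $\dagger$, the density of $Y_1$ with respect to $m$ is a product of action probabilities. Hence, for every measurable set $G$ of windows and every $z$,

$$
\mathsf P_z^\theta(Y_1\in G)\le m(G).\tag{5}
$$

This inequality takes the place of a count of states.

For $c>0$, let $\mathcal R_c$ be the set of windows with $\sum_iI_{a_i}^\theta>cw$. Then $N(c):=m(\mathcal R_c)$ is the number of words with this property. Suppose that $0<\eta<\infty$ and $c>I^\theta(\eta)$. The entropy is strictly below $\eta$ on the compact set $\{p:\sum_ap_aI_a^\theta\ge c\}$. Counting types therefore gives a $\delta\in(0,\eta)$ such that

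$$
N(c)\le e^{w(\eta-\delta)}\quad\text{for all large }w.\tag{6}
$$

The following lemma is used in both lower bounds. It says that a potential function can decrease at a rate above $c$ only from a small set of levels.

**Lemma 1.** *Let $c>0$, $\ell:=2wI^\theta$ and $M:=2+2wN(c)$. Let $u$ be a measurable $[0,\infty]$-valued function of the state, with $u(\dagger)=0$. There is a set $B$, a union of at most $M$ intervals of length $\ell$, with the following property. If a window $z$ and a number $y\in[0,\infty)$ are such that $D:=y-u(Y_1)$ satisfies $\mathsf E_z^0[e^D]\le e$, then*

$$
\mathsf E_z^\theta\Big[\big((D-cw-\ell\,\mathbb I\{y\in B\})^+\big)^2\Big]\le c_0w,\qquad c_0:=16\big(e+V+(I^\theta)^2\big).
$$

*Proof.* Let $\Pi_k:=[k\ell,(k+1)\ell)$ for $k\ge0$. Call $k$ *heavy* if $k=0$ or $m(\mathcal R_c\cap\{u\in\Pi_k\})>1/w$. There are at most $1+wN(c)$ heavy indices. Let $B$ be the union of $\Pi_k\cup\Pi_{k+1}$ over them.

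A change of measure gives

$$
\mathsf E_z^\theta[e^{D-\Lambda}]\le e.\tag{7}
$$

Set $\xi:=(D-\Lambda)^++|\Lambda-\Sigma|$, so that $D\le\Sigma+\xi$. Since $(x^+)^2\le e^x$, (4) and (7) give $\mathsf E_z^\theta[\xi^2]\le2e+2Vw$.

If $D>\ell$, then $\Sigma\le\ell/2<D/2$, and so $D\le2\xi$. The positive part in the lemma vanishes if $D\le0$, or if $D\le\ell$ and $y\in B$.

It remains to consider $0<D\le\ell$ with $y\in\Pi_k$ outside $B$. Then neither $k-1$ nor $k$ is heavy, and $u(Y_1)\in\Pi_{k-1}\cup\Pi_k$. In particular $Y_1\ne\dagger$. By (5), the event

$$
E:=\{Y_1\in\mathcal R_c,\ u(Y_1)\in\Pi_{k-1}\cup\Pi_k\}
$$

has probability at most $2/w$. Outside $E$ we have, in the present case, $\Sigma\le cw$ and thus $D\le cw+\xi$.

Taking $E$ empty when $y\in B$, the positive part is always at most $2\xi+\ell\,\mathbb I_E$. The second moment of this bound is at most $8\mathsf E_z^\theta[\xi^2]+4\ell^2/w\le c_0w$. ∎

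For a stationary procedure we use the potential

$$
u(z):=-\log\mathsf E_z^0[e^{-\tau}],\qquad u(\dagger):=0.\tag{8}
$$

The Markov property gives $\mathsf E_z^0[e^{u(z)-u(Y_1)}]=e$ whenever $u(z)<\infty$.

**Lemma 2.** *For a stationary procedure, there is a window $z_*$ that satisfies (3) and $u(z_*)\ge b-\log w$. Under $\mathsf P_{z_*}^\theta$, every $u(Y_j)$ is almost surely finite.*

*Proof.* If there were no such window, then $u(Y_j)<b-\log w$ would hold $\mathsf P_\infty$-almost surely on $\{\tau>j\}$, for every $j$. It would follow that

$$
\frac w\gamma\,\mathsf E_\infty[\tau]\le\mathsf E_\infty\Big[\sum_{j<\tau}e^{-u(Y_j)}\Big]=\mathsf E_\infty\Big[\sum_{j<\tau}e^{-(\tau-j)}\Big]\le\frac1{e-1}.
$$

This contradicts $\mathsf E_\infty[T]\ge\gamma$.

From a window with $u=\infty$ the procedure never stops under the pre-change law. By absolute continuity on finite horizons, it never stops under the post-change law either. By (3), such windows are almost surely not visited from $z_*$. ∎

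**Theorem 1.** *For every procedure in $\mathcal C^{\rm st}_{\gamma,w}$, every $\theta$ and every $c>0$,*

$$
(\mathcal J_\theta+w)\big(c+\sqrt{c_0/w}\big)\ge b-\log w-8wI^\theta\big(1+wN(c)\big).\tag{9}
$$

*Consequently, if $(\log\log\gamma)/w\to\eta\in[0,\infty]$, then*

$$
\liminf_{\gamma\to\infty}\ \inf_{\mathcal C^{\rm st}_{\gamma,w}}\frac{\mathcal J_\theta}{\log\gamma}\ge\frac1{I^\theta(\eta)}.
$$

*Proof.* Apply Lemma 1 to the potential (8). The set $B^-:=\bigcup_{y\in B}[y-\ell,y]$ has Lebesgue measure at most $2\ell M$. Let $\phi(y)$ be the Lebesgue measure of $[0,y\wedge b]\setminus B^-$. For finite $y$ and any $y'\in[0,\infty]$,

$$
\phi(y)-\phi(y')\le\big(y-y'-\ell\,\mathbb I\{y\in B\}\big)^+.
$$

By Lemma 1, the conditional expected decrease of $\phi(u(Y_j))$ in one post-change block is therefore at most $cw+\sqrt{c_0w}$. The function $\phi$ is bounded, and $\phi(u(Y_\tau))=0$. Summing over the blocks from $z_*$ gives

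$$
b-\log w-2\ell M\le\phi(u(z_*))\le\big(cw+\sqrt{c_0w}\big)\,\mathsf E_{z_*}^\theta[\tau].
$$

With (3), this proves (9).

If $0<\eta<\infty$ and $c>I^\theta(\eta)$, then (6) shows that the right side of (9) is $b-o(b)$. Now let $c\downarrow I^\theta(\eta)$. The case $\eta=0$ is (2), and the case $\eta=\infty$ follows by enlarging the window. ∎

For a clocked procedure the set $B$ can move with time and follow the typical path of the potential. The preceding argument then fails. We use instead the fact that an unlucky stretch of observations leaves the potential behind a moving set that is too small. Proposition 1 in the Appendix makes this precise.

**Theorem 2.** *Suppose that Assumption 2 holds and $(\log\log\log\gamma)/w\to\eta\in[0,\infty]$. Then, for every $\theta$,*

$$
\liminf_{\gamma\to\infty}\ \inf_{\mathcal C^{\rm cl}_{\gamma,w}}\frac{\mathcal J_\theta}{\log\gamma}\ge\frac1{I^\theta(\eta)}.
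$$

*Proof.* As before, we may assume $0<\eta<\infty$. Fix $c>I^\theta(\eta)$ and a small $\epsilon>0$. With $\ell$ and $M$ as in Lemma 1, set

$$
n:=\Big\lfloor\frac{(1-\epsilon)b}{cw}\Big\rfloor,\qquad R:=\Big\lfloor\frac{\epsilon b}{4\ell}\Big\rfloor.
$$

For large $\gamma$ we have $1\le R\le n$, and $n/R$ is bounded.

There is a block boundary and a window $z$ that satisfies (3) and $\mathsf P_z^0(\tau\le n)\le nw/\gamma$. Otherwise, comparison with a geometric variable would give $\mathsf E_\infty[T]<w\mathsf E_\infty[\tau]\le\gamma$. Start from this window, and use the transition kernels to define

$$
u_j(z'):=-\log\mathsf P^0(\tau\le n\mid Y_j=z'),\qquad y_j:=u_j(Y_j),\qquad0\le j\le n.
$$

Then $u_j(\dagger)=0$ and $\{y_n=0\}=\{\tau\le n\}$. The value $\infty$ is absorbing for $(y_j)$ under both laws. For large $\gamma$,

$$
y_0\ge b-\log(nw)\ge ncw+2R\ell.
$$

We claim that $\mathsf P_z^\theta(\tau\le n)\to0$, uniformly over procedures. This probability is zero if $y_0=\infty$, so assume $y_0<\infty$. We check the conditions of Proposition 1 with $\mu=cw$. They hold trivially after stopping.

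On $\{y_{j-1}<\infty\}$, the decrement $D_j:=y_{j-1}-y_j$ satisfies $\mathsf E^0[e^{D_j}\mid Y_{j-1}]=1$. Lemma 1, applied to $u_j$, gives a deterministic set $B_j$ for which condition (i) holds with $\sigma^2=c_0w$.

By Assumption 2 there is $c_1\ge0$ such that, under every action, a single log-likelihood ratio is at least $-c_1$ with pre-change probability at least $e^{-c/2}$. In each block, therefore, $\Lambda\ge-c_1w$ with conditional pre-change probability at least $e^{-cw/2}$. Markov's inequality gives $\mathsf P^0(D_j>cw\mid Y_{j-1})\le e^{-cw}$. Changing measure, we obtain for large $w$

$$
\mathsf P^\theta(D_j\le cw\mid Y_{j-1})\ge e^{-c_1w}\big(e^{-cw/2}-e^{-cw}\big)\ge e^{-(c+c_1)w}=:q.
$$

This is condition (ii). With $d:=4Mn/R$, Proposition 1 yields

$$
\mathsf P_z^\theta(\tau\le n)\le\frac{3\sigma n}{R\ell}+\exp\Big\{-\frac{q^dR}{4Md}\Big\}.
$$

The first term is $O(w^{-1/2})$. Since $w\sim(\log\log b)/\eta$, (6) gives $wM=o(\log b)$. Hence $q^d=b^{-o(1)}$, whereas $R/(4Md)=b^{1-o(1)}$. The second term also vanishes, which proves the claim.

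By (3), $1+\mathcal J/w\ge n(1-o(1))$. Thus $\mathcal J\ge(1-\epsilon-o(1))b/c$. Let $\epsilon\downarrow0$ and $c\downarrow I^\theta(\eta)$. ∎

## IV. The Action-Coded CuSum Procedure

We first show how to keep a counter in the actions, and then say what is counted.

Fix $\eta_0\in(0,\log K)$ and $\epsilon\in(0,1/4)$. Mixing a maximizer in (1) with a small amount of the uniform distribution makes its entropy strictly larger than $\eta_0$. By taking type classes, we obtain integers $r\ge2$ and $S>e^{r\eta_0}$ with the following property. For each $\vartheta\in\Theta$ there is a *codebook* of $S$ distinct words of length $r$, each of which begins with action 1 and satisfies

$$
\sum_{i=1}^rI_{a_i}^\vartheta\ge(1-\epsilon)\,r\,I^\vartheta(\eta_0).\tag{10}
$$

Time is divided into *frames*. Frame $j$ carries a counter $C_j\in\{0,\dots,Q\}$, with $C_1=0$. It also carries a *label* from a set whose size does not depend on $\gamma$. The label includes a parameter estimate $\vartheta_j\in\Theta$.

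A *frame rule* stops at the end of frame $j$ if the label and counter of that frame lie in a prescribed set. Otherwise it selects the next label and an operation on the counter. The selection may be randomized. It may use the contents of frame $j$ and the probe, defined below, of frame $j-1$. The operation is either a reset to zero or the addition of one of a bounded number of prescribed integers.

For a large integer $k$, choose $k$ distinct primes in $[S^k/2,S^k]$, which is possible by the prime number theorem. The actions of frame $j$ form four consecutive parts.

- The **marker** is action 2 repeated $r$ times.
- The **header** has a fixed length $r'$. It records the label, the previous estimate $\vartheta_{j-1}$, and the operation that produced $C_j$. Each bit is written as $(1,1)$ or $(1,2)$.
- The **payload** has $k$ fields, each made of $k$ words from the codebook of $\vartheta_j$. Field $i$ records, in base $S$, the residue of $C_j$ modulo the $i$-th prime.
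- The **probe** is the word $(1,2,\dots,K)$ repeated $k$ times.

The frame length is $L=r+r'+rk^2+Kk$. We take the largest $k$ for which

$$
L+r+r'+(K+r)k\le w.\tag{11}
$$

Then $L\sim rk^2\sim w$ as $w\to\infty$.

**Lemma 3.** *Suppose that $w\to\infty$ and $\log Q\le(\eta_0+o(1))w$. For large $\gamma$, any frame rule can be executed by a procedure with window $w$. This procedure is stationary if the frame rule does not depend on $j$.*

*Proof.* The product of the primes is at least

$$
(S^k/2)^k=\exp\{w(r^{-1}\log S-o(1))\}>Q.
$$

By the Chinese remainder theorem, the header and payload of a frame determine its counter.

A string of $r$ twos followed by a one can end only at the first symbol of a header. The latest such string is always in the window. The window therefore determines the current position within the frame.

From the end of frame $j$ until the next header is complete, (11) ensures that the window contains frame $j$ and the probe of frame $j-1$. The procedure can thus decide whether to stop, and can write the header. If the selection is randomized, each header symbol is drawn from its conditional distribution given the symbols already written.

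While field $i$ of the new payload is being written, the window contains the new header and field $i$ of the old payload. The header identifies both codebooks and the operation. The new residue can therefore be computed without the old fields that have expired.

Finally, we place time 0 at the end of the first header, whose operation is a reset. Blank entries are read as a fixed fictitious past that ends with this marker and header. ∎

We say that a frame with estimate $\vartheta$ *passes* if the log-likelihood ratio of $\vartheta$ against $\theta_0$, computed from its payload observations, is at least

$$
g_\vartheta:=\lfloor(1-2\epsilon)LI^\vartheta(\eta_0)\rfloor.
$$

Otherwise it *fails*. Given the history up to the start of the payload, Markov's inequality gives

$$
\mathsf P_\infty(\text{pass}\mid\text{history})\le e^{-g_\vartheta}.\tag{12}
$$

There is also a deterministic sequence $\alpha_w\to0$ that bounds both of the following conditional probabilities, when the observations concerned are post-change with parameter $\theta$.

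- The probability that a frame with estimate $\theta$ fails. This follows from (10) and Chebyshev's inequality, since the payload log-likelihood ratio has variance at most $Vw$.
- The probability that the maximum likelihood estimate (MLE) from a probe differs from $\theta$. This follows from the identifiability in Assumption 1 and the finiteness of $\Theta$.

We control false alarms with the usual Shiryaev-Roberts argument, as in [1, Lemma 1].

**Lemma 4.** *Let $W_1=0$ and $W_{j+1}=(W_j+\Delta_j)^+$, where $\Delta_j\in[-\infty,\infty)$ and $e^{\Delta_j}$ has conditional mean at most one given the past. Let $\rho_x:=\inf\{j:W_j\ge x\}$. Then $\mathsf E[\rho_x]\ge e^x$ and $\mathsf P(\rho_x\le n)\le ne^{-x}$.*

*Proof.* Since $e^{W_{j+1}}\le1+e^{W_j+\Delta_j}$, the sequence $e^{W_j}-j$ is a supermartingale that starts at zero. Optional stopping gives $e^x\mathsf P(\rho_x\le n)\le\mathsf E[\rho_x\wedge n]$, which implies both claims. ∎

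The *Action-Coded CuSum* procedure has two versions.

**Stationary version.** The estimate $\vartheta_{j+1}$ is the MLE from probe $j$. The counter is updated by

$$
C_{j+1}=(C_j+\Delta_j)^+,\qquad\Delta_j:=g_{\vartheta_j}\mathbb I\{\text{frame }j\text{ passes}\}-1.
$$

The alarm is raised at the end of the first frame with $C_j\ge b$. Here $Q=b+O(w)$.

**Clocked version.** With a clock, it is enough to count the shortfall from a schedule. Frames are grouped into *epochs* of $n:=\lceil\epsilon b/L\rceil$ frames. The estimate is constant within an epoch, and equals the MLE from the last probe of the preceding epoch.

Each epoch starts with the counter at zero. A pass lowers the counter by one if it is positive, and a failure raises it by $t:=\lceil1/\epsilon\rceil$. If the counter would reach $\log b$, the epoch is marked as *spoiled* in the label, and the counter is held at zero until the epoch ends. Thus $Q\le\log b$.

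A score, initially zero, is updated after each epoch. A spoiled epoch resets it to zero. An unspoiled epoch with estimate $\vartheta$ adds

$$
G_\vartheta:=(1-3\epsilon)\,\epsilon\,b\,I^\vartheta(\eta_0).
$$

The alarm is raised at the end of the first frame that carries a score of at least $b$. Each $G_\vartheta$ is a fixed multiple of $b$, so the score takes a bounded number of values and can be kept in the label.

**Theorem 3.** *Let $\eta\in[0,\log K)$. If $(\log\log\gamma)/w\to\eta$, there are procedures in $\mathcal C^{\rm st}_{\gamma,w}$ such that*

$$
\mathcal J_\theta\le\frac{\log\gamma}{I^\theta(\eta)}(1+o(1))\quad\text{for every }\theta\in\Theta.
$$

*If $(\log\log\log\gamma)/w\to\eta$, the same holds in $\mathcal C^{\rm cl}_{\gamma,w}$.*

*Proof.* First let $\eta>0$ and take $\eta_0=\eta$. Lemma 3 then applies to the relevant version.

*Stationary version.* By (12), the pre-change conditional mean of $e^{\Delta_j}$ is at most $2/e<1$. Lemma 4 gives $\mathsf E_\infty[T]\ge e^b=\gamma$.

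Now fix any change-point and any history. A payload ends within $L$ steps of the change. Each later stretch between two payload ends contains a fresh probe, followed by the payload that uses its estimate. Given the history before the stretch, its increment $\Delta_j$ has mean at least $(1-2\alpha_w)g_\theta-1$. Since $C_{j+1}-C_j\ge\Delta_j$ and the counter never exceeds $Q$, optional stopping gives

$$
\mathcal J_\theta\le\frac{LQ}{(1-2\alpha_w)g_\theta-1}+O(L)=\frac{b\,(1+o(1))}{(1-2\epsilon)I^\theta(\eta)}.
$$

*Clocked version.* If an unspoiled epoch has $F$ failures, then $tF-(n-F)<\log b$. For large $b$ this implies $F\le\epsilon n$. By (12) and a union bound over the set of passing frames, an epoch with estimate $\vartheta$ is unspoiled with conditional pre-change probability at most

$$
2^n\exp\{-(1-\epsilon)ng_\vartheta\}\le e^{-G_\vartheta}.
$$

The last inequality holds for large $b$, because $n=o(b)$ and $(1-\epsilon)(1-2\epsilon)>1-3\epsilon$. Apply Lemma 4 to the score, with increment $-\infty$ for a spoiled epoch. This gives $\mathsf E_\infty[T]\ge\gamma$.

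In a post-change epoch with the correct estimate, the exponential of the unreflected counter increment has conditional mean at most $e^{-1}+\alpha_we^t$. This is at most one for large $w$. By Lemma 4, the epoch is spoiled with probability at most $(n+1)/b=o(1)$.

Let $s:=\lceil b/G_\theta\rceil$, which does not depend on $b$. From any history, allow one epoch for the epoch in progress and one to obtain a post-change probe. With probability $1-o(1)$, the next $s$ epochs all have the correct estimate and are unspoiled, and the alarm follows within one more. This holds uniformly over histories, so a geometric bound gives

$$
\mathcal J_\theta\le\frac{(s+3)nL}{1-o(1)}\le b\Big(\frac1{(1-3\epsilon)I^\theta(\eta)}+4\epsilon+o(1)\Big).
$$

In both versions, we now let $\epsilon\to0$ sufficiently slowly as $\gamma\to\infty$.

If $\eta=0$, use only a part of the window for which the relevant ratio tends to $\eta_0>0$. Then let $\eta_0\to0$ sufficiently slowly, and use the continuity of $I^\theta(\cdot)$. ∎

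**Corollary 1.** *Let $\eta\in[0,\log K)$ and $\theta\in\Theta$.*

*(i) If $(\log\log\gamma)/w\to\eta$, then $\displaystyle\inf_{\mathcal C^{\rm st}_{\gamma,w}}\mathcal J_\theta\sim\frac{\log\gamma}{I^\theta(\eta)}$.*

*(ii) If Assumption 2 holds and $(\log\log\log\gamma)/w\to\eta$, then $\displaystyle\inf_{\mathcal C^{\rm cl}_{\gamma,w}}\mathcal J_\theta\sim\frac{\log\gamma}{I^\theta(\eta)}$.*

*In each case, one family of procedures attains the limit for all $\theta$. If instead $\eta>\log K$, the corresponding infimum divided by $\log\gamma$ tends to infinity.*

*Proof.* Theorems 1 and 2 give the lower bounds, and Theorem 3 gives the upper bounds. ∎

## V. Windows below the critical length

For stationary procedures we can also determine how the delay grows when $\eta>\log K$.

**Theorem 4.**

*(i) Suppose that $\int(f_a^\theta/f_a^{\theta_0})^sf_a^\theta\,d\lambda<\infty$ for some $s>0$ and all $a$. There is $c_2>0$, independent of $\gamma$ and $w$, such that every procedure in $\mathcal C^{\rm st}_{\gamma,w}$ satisfies*

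$$
\mathcal J_\theta\ge w(2^{n-1}-1),\qquad n:=\Big\lfloor\frac{c_2(b-\log w)}{wK^w}\Big\rfloor.
$$

*This also holds for $K=1$.*

*(ii) If, in addition, $\lambda$ is nonatomic and $(\log\log\gamma)/w\to\eta\in(\log K,\infty)$, then*

$$
\inf_{\mathcal C^{\rm st}_{\gamma,w}}\mathcal J_\theta=\exp\big\{(\log\gamma)^{1-(\log K)/\eta+o(1)}\big\}.
$$

*Proof.* (i) We may assume $\mathcal J_\theta<\infty$. We use the potential (8) and the window $z_*$ of Lemma 2. Let $v:=s/(1+s)$ and $D:=u(z)-u(Y_1)$. By (7) and Hölder's inequality, there is $c_3\ge1$ such that, whenever $u(z)<\infty$,

$$
\mathsf E_z^\theta[e^{vD}]\le\big(\mathsf E_z^\theta[e^{D-\Lambda}]\big)^v\big(\mathsf E_z^\theta[e^{s\Lambda}]\big)^{1-v}\le e^{c_3w}.\tag{13}
$$

Set $c_2:=v/(4c_3)$. The claim is trivial unless $n\ge1$, so assume this. With $d:=(b-\log w)/(2K^w)$, we have $vd\ge2c_3wn$.

The interval $(0,b-\log w)$ contains $2K^w$ disjoint open intervals of length $d$. Since $m$ has mass $K^w$, one of them, say $\Pi$, satisfies $m(u\in\Pi)\le1/2$.

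Under $\mathsf P_{z_*}^\theta$, the sequence $u(Y_j)$ starts at or above $\sup\Pi$ and ends at zero. At the last index $j<\tau$ with $u(Y_j)\ge\sup\Pi$, one of two events occurs. Either the next $n$ values all lie in $\Pi$, or one of them is at most $u(Y_j)-d$.

For each fixed $j$, the first event has conditional probability at most $2^{-n}$, by (5). By (13) and the maximal inequality for nonnegative supermartingales, the second has conditional probability at most $e^{c_3wn-vd}\le2^{-n}$. A union bound over $j<\tau$ gives $1\le2^{1-n}\mathsf E_{z_*}^\theta[\tau]$. Now apply (3).

(ii) The lower bound follows from (i), since $K^w=b^{(\log K)/\eta+o(1)}$.

For the upper bound, fix $\eta_0\in(0,\log K)$ and use the frames of Section IV, with

$$
Q:=\lceil e^{\eta_0w}\rceil,\qquad t:=\lceil b/Q\rceil=b^{1-\eta_0/\eta+o(1)}.
$$

Each unit of the counter will now represent $t$ units of evidence.

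Since every $I^\vartheta$ is positive, for large $k$ there is a set $E$ of probe outcomes with pre-change probability at most $1/100$ and probability at least $1/2$ under every $\vartheta\in\Theta$. Lyapunov's convexity theorem [16] states that the range of a finite-dimensional nonatomic vector measure is convex. Hence $E$ can be partitioned into sets $E_1,\dots,E_t$, each carrying a fraction $1/t$ of the probability of $E$ under each of these laws.

An *attempt* examines successive probes. It succeeds if they fall in $E_1,\dots,E_t$ in this order, and it fails at the first mismatch. A new attempt then begins. A success adds one to the counter. A failure subtracts one with probability $\delta:=(2t)^{-t}/2$, with reflection at zero. The alarm is raised when the counter reaches $Q$.

This is a stationary frame rule. One bit of the label says whether an attempt is in progress. If it is, the set $E_i$ that contains the previous probe says how far it has advanced. Lemma 3 therefore applies.

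Let $\Delta\in\{-1,0,1\}$ be the unreflected increment from one attempt. Before the change,

$$
\mathsf E_\infty[e^{t\Delta}]-1\le(100t)^{-t}e^t-\tfrac14(2t)^{-t}(1-e^{-t})\le0.
$$

Lemma 4, applied to $t$ times the counter, gives $\mathsf E_\infty[T]\ge e^{tQ}\ge\gamma$.

An attempt begun after the change succeeds with probability at least $2\delta$, so $\Delta$ has mean at least $\delta$. Each attempt lasts at most $t$ frames. Optional stopping gives $\mathcal J_\theta\le Lt(Q/\delta+3)$, and hence

$$
\log\mathcal J_\theta\le t\log(2t)+O(\log b).
$$

Let $\eta_0\uparrow\log K$. ∎

## VI. Examples

Consider the ten-channel model of [1, Section V] with unit-variance Gaussian components. Three channels change, by $0.5$, $0.5$ and $1$, so the KL numbers are $(1/8,1/8,1/2,0,\dots,0)$. Let $w\sim\kappa\log\log\gamma$ for stationary procedures, or $w\sim\kappa\log\log\log\gamma$ for clocked ones. The critical value is $\kappa=1/\log10\approx0.434$. The table gives the limiting ratio of the optimal window-limited delay to the delay of the WCC procedure. The entries are rounded evaluations of (1).

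| $\kappa$ | $\downarrow0.434$ | $0.514$ | $1.15$ | $4.25$ | $\to\infty$ |
|---|---|---|---|---|---|
| $I^\theta/I^\theta(1/\kappa)$ | $6.67$ | $2.15$ | $1.20$ | $1.03$ | $1$ |

Next, consider stationary procedures for a known mean shift in a single Gaussian stream. Without control, Theorem 4(i) with $K=1$ shows that a delay of $O(\log\gamma)$ requires a window at least of order $\log\gamma/\log\log\gamma$. For $w\sim\kappa\log\log\gamma$, the delay is at least $\exp\{c\log\gamma/\log\log\gamma\}$ for some $c>0$.

Now add a second action that returns pure noise in both regimes. For every $\kappa>1/\log2$, Corollary 1 shows that the optimal delay with the same window is asymptotically less than twice that of the unrestricted CuSum. An action that carries no information about the change thus restores logarithmic delay.

## VII. Conclusions

We determined the first-order optimal delay in quickest change detection with controlled sensing when the whole procedure must operate from a finite window. The actions must then gather evidence and also preserve it, and Chernoff's maximal KL number is replaced by the entropy-constrained maximum (1). The critical window length is $(\log\log\gamma)/\log K$ without a clock and $(\log\log\log\gamma)/\log K$ with one. An unknown post-change parameter adds no further first-order cost.

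Three questions remain open. At the boundary $\eta=\log K$ we have proved only a lower bound. For clocked procedures below the critical length, we have shown that the delay is superlogarithmic but have not found its order. Finally, the markers, headers and probes of our construction are negligible only asymptotically, and we do not know which rules perform best at moderate values of $\gamma$.

## Appendix: An auxiliary proposition

The following result concerns a process that can descend quickly only from a few levels, which are scheduled in advance. It is the basis of Theorem 2.

**Proposition 1.** *Let $(y_j)_{j=0}^n$ be a $[0,\infty]$-valued process adapted to a filtration $(\mathcal G_j)$. Suppose that $y_0$ is finite and deterministic and that $\infty$ is absorbing. Set $D_j:=y_{j-1}-y_j$ if $y_{j-1}<\infty$, and $D_j:=0$ otherwise. Let $B_1,\dots,B_n$ be deterministic sets, each a union of at most $M\ge1$ intervals of length $\ell$. Suppose that $\mu,\sigma>0$ and $q\in(0,1/2]$ are such that, for every $j$,*

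*(i) $\mathsf E\big[\big((D_j-\mu-\ell\,\mathbb I\{y_{j-1}\in B_j\})^+\big)^2\mid\mathcal G_{j-1}\big]\le\sigma^2$;*

*(ii) $\mathsf P(D_j\le\mu\mid\mathcal G_{j-1})\ge q$.*

*If $R\in\{1,\dots,n\}$ and $y_0\ge n\mu+2R\ell$, then, with $d:=4Mn/R$,*

$$
\mathsf P(y_n=0)\le\frac{3\sigma n}{R\ell}+\exp\Big\{-\frac{q^dR}{4Md}\Big\}.
$$

*Proof.* We first dominate the decrements by independent variables. On an enlarged probability space, let $\omega_j$ be the randomized probability integral transform of $D_j$ under its conditional law given $\mathcal G_{j-1}$. The variables $\omega_j$ are i.i.d. uniform, and

$$
1-\omega_j\le\mathsf P(D_j\ge x\mid\mathcal G_{j-1})\big|_{x=D_j}.\tag{14}
$$

Let $\chi_j:=\mathbb I\{\omega_j<q\}$. Set $\omega_j':=\omega_j/q$ if $\chi_j=1$, and $\omega_j':=(1-\omega_j)/(1-q)$ otherwise. Finally, let $\zeta_j:=\sigma\sqrt{2/\omega_j'}$. Then $(\chi_j)$ and $(\zeta_j)$ are mutually independent i.i.d. sequences, and $\mathsf E[\zeta_j]=2\sqrt2\,\sigma<3\sigma$.

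By (ii) and (14), $\chi_j=1$ implies $D_j\le\mu$. By (i), (14) and Markov's inequality,

$$
D_j-\mu-\ell\,\mathbb I\{y_{j-1}\in B_j\}\le\frac{\sigma}{\sqrt{1-\omega_j}},
$$

and the right side is at most $\zeta_j$ when $\chi_j=0$. In both cases,

$$
D_j\le\mu+\zeta_j+\ell(1-\chi_j)\,\mathbb I\{y_{j-1}\in B_j\}.\tag{15}
$$

Set $s_j:=\sum_{i\le j}(\mu+\zeta_i)$ and $x_j:=y_j+s_j$. By (15), the sequence $(x_j)$ can decrease at step $j$ only if $\chi_j=0$ and $y_{j-1}\in B_j$. It then decreases by at most $\ell$.

The event $\{\sum_j\zeta_j>R\ell\}$ has probability at most $3\sigma n/(R\ell)$. Suppose that it does not occur and that $y_n=0$. Then $x_n\le y_0-R\ell$, so $(x_j)$ crosses each of the levels $t_k:=y_0-k\ell$, $1\le k\le R$. The first step at which it reaches or passes $t_k$ has $\chi_j=0$ and belongs to

$$
O_k:=\big\{j\le n:\ (B_j+s_{j-1})\cap(t_k,t_k+\ell]\ne\emptyset\big\}.
$$

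Thus every $O_k$ contains an index with $\chi_j=0$.

The sets $O_k$ depend only on $(\zeta_j)$, and we now condition on that sequence. Each index $j$ belongs to at most $2M$ of them, so $\sum_k|O_k|\le2Mn$. At least $R/2$ of them therefore have at most $d$ elements. Selecting one such set rules out at most $2Md$ of the sets, itself included. A greedy selection gives at least $R/(4Md)$ pairwise disjoint sets with at most $d$ elements each.

Each selected set contains an index with $\chi_j=0$ with probability at most $1-q^d$, independently of the others. The probability that all of them do is at most

$$
(1-q^d)^{R/(4Md)}\le\exp\Big\{-\frac{q^dR}{4Md}\Big\}.\qquad∎
$$
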